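# A short proof of probabilistic ultimate boundedness for dual-quaternion learning control on a compact operating domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yago Nieto, Anahory Simoes, Giribet and Colombo state a probabilistic ultimate bound for the pose error of a dual-quaternion controller with Gaussian Process (GP) compensation. We give a short, self-contained proof with the constant and confidence level of their statement. As in their analysis, the model is updated finitely often, the disturbances lie in reproducing kernel Hilbert spaces, and Gaussian noise affects only the training data. The error is assumed to remain in the compact set on which the model is certified, a condition that their proof uses tacitly. The stated bound admits every attitude, so it follows from one linear differential inequality for the position. The required GP estimate is proved with the Cauchy–Schwarz inequality and a union bound.

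## I. Introduction

A vehicle that learns its disturbances from data is left with a residual error, and a safety guarantee must convert a bound on that residual into a bound on the tracking error. GP regression suits this purpose because its error can be compared with its posterior variance. Beckers, Colombo, Hirche and Pappas [2] obtained such a guarantee for underactuated vehicles. Yago Nieto, Anahory Simoes, Giribet and Colombo [1, Theorem 2] state one for velocity-level control in dual quaternions.

The proof in [1], the only one we know, differentiates a joint Lyapunov function along the dual-quaternion error dynamics and estimates the rotational and translational residuals. It then uses invariant sublevel sets and multiple Lyapunov functions. Its GP estimate is imported from Srinivas, Krause, Kakade and Seeger [3, Theorem 6], a martingale concentration result stated for bounded noise.

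We prove the theorem in the same setting: finitely many updates, disturbances of finite kernel norm, noise in the training data only, and an error that remains in the model's compact domain. The key observation is that the set defining the ultimate bound contains half-turns, where the attitude error is as large as possible. It therefore suffices to bound the position error, which obeys a stable linear equation with a bounded input. The proof needs no attitude dynamics, no invariant sets and no switching theory. It uses no lemma of [1] and no concentration result beyond the tail bound for one Gaussian variable.

The individual tools are standard. The Cauchy–Schwarz treatment of the GP error comes from [3] and [4], and Fiedler, Scherer and Trimpe [5, Proposition 2] use the fact that independent inputs allow a simpler analysis. The position estimate is the usual comparison argument [6]. Our contribution is the reduction to the position channel, with an elementary GP estimate sharp enough to give the stated constant.

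Section II describes the closed loop. Section III proves the GP estimate and the theorem, and then adds a separate attitude bound. Section IV concludes. The Appendix extends the results to training inputs that depend on earlier noise.

## II. The controller in dual quaternions

### A. Nomenclature

A pose is a unit dual quaternion $Q=\bar q+\varepsilon\frac12\tilde p\circ\bar q$. Here $\bar q$ is a unit quaternion, $p\in\mathbb R^3$ is the position, a tilde turns a vector into a pure quaternion, and $\varepsilon^2=0$. The kinematics are $\dot{\bar q}=\frac12\bar q\circ\tilde\omega$ and $\dot p=v$. The reference $Q_d$ obeys the same equations with velocities $\omega_d,v_d$.

The pose error is $\delta Q=Q_d^*\circ Q$. The attitude error is $\overline{\delta q}=\bar q_d^*\circ\bar q=(\delta q,\delta q_0)$, and the position error is $\delta p=p-p_d$. In particular, $\|\delta q\|^2+\delta q_0^2=1$.

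### B. Control law and disturbance model

The controller of [1] commands

$$
\begin{aligned}
\tilde\omega_c&=\overline{\delta q}^{\,*}\circ\tilde\omega_d\circ\overline{\delta q}-\big(\operatorname{sgn}(\delta q_0)K_\omega\delta q+\mu_\omega(\overline{\delta q}),\,0\big),\\
v_c&=v_d-K_v\delta p-\mu_v(\delta Q),
\end{aligned}\tag{1}
$$

where $\operatorname{sgn}(0)=1$ and $\mu_\omega,\mu_v$ are the current GP posterior means. The gains are bounded symmetric matrices and may vary along the motion.

The vehicle moves with velocities $\omega_c+\rho_\omega(\overline{\delta q})$ and $v_c+\rho_v(\delta Q)$, where $\rho_\omega,\rho_v$ are unknown. As in the proof of [1, Theorem 2], noise enters through the training data, so the loop is perturbed exactly by $e_\omega=\rho_\omega-\mu_\omega$ and $e_v=\rho_v-\mu_v$. Thus

$$
\dot{\delta p}=-K_v\,\delta p+e_v(\delta Q).\tag{2}
$$

A trajectory is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the closed-loop equations almost everywhere.

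## III. Learning-based trajectory tracking

### A. Learning with Gaussian Processes

**Assumption 1.** The datasets no longer change after a deterministic time $T_{\rm end}$. From then on, $K_\omega\succeq\alpha_\omega I$ and $K_v\succeq\alpha_vI$ for constants $\alpha_\omega,\alpha_v>0$.

Only the final datasets matter, so we drop the index $n_{\rm end}$ of [1]. The following definitions apply to each of the channels $\omega$ and $v$. We omit the channel subscript when no confusion can arise.

**Assumption 2.** The kernel $k$ is fixed, continuous, positive semidefinite and not identically zero on a compact input set $\mathcal X$. On $\mathcal X$, the components $\rho_1,\rho_2,\rho_3$ belong to its reproducing kernel Hilbert space $H$. The final dataset consists of a fixed number $N$ of samples $y_i=\rho(x_i)+\nu_i$ with $x_i\in\mathcal X$. The noises $\nu_i\sim\mathcal N(0,\sigma^2I_3)$, $\sigma>0$, are independent of each other and of the inputs.

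This independence is assumed in [1, Section III-A]. The Appendix relaxes it.

**Assumption 3.** The error $\delta Q(t)$ belongs to $\mathcal X_v$ for $t\ge T_{\rm end}$.

*Remark 1.* Assumption 3 is not listed in [1]. It is used there when the residual along the trajectory is bounded by a maximum over $\mathcal X_v$. Some such condition is necessary, because nothing else constrains $\rho_v$ outside $\mathcal X_v$. For example, take $Q_d=1$, $K_v=I$ and no data. Let $\rho_v$ vanish on $\mathcal X_v$ and equal $2\delta p$ for large $\|\delta p\|$. Distant trajectories then diverge.

As in [1], the prior mean is zero; a known mean can first be subtracted from $\rho$. With $G=[k(x_i,x_l)]$ and $k_x=(k(x_i,x))_i$, the posterior mean and variance are

$$
\mu_j(x)=k_x^T(G+\sigma^2I)^{-1}(y_{ij})_{i=1}^N,\qquad
s(x)^2=k(x,x)-k_x^T(G+\sigma^2I)^{-1}k_x.\tag{3}
$$

Let $\Gamma>0$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}G')$ over the kernel matrices $G'$ of $N+1$ points of $\mathcal X$. Any larger constant may also be used. Write $\|\rho\|_k^2=\sum_j\|\rho_j\|_H^2$. For a confidence level $\gamma\in(0,1)$, the error envelope $\rho^\ddagger$ of [1] is given by

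$$
L=\ln\frac{N+1}{1-\gamma^{1/3}},\qquad
\beta^2=2\|\rho\|_k^2+300\,\Gamma L^3,\qquad
\rho^\ddagger(x)=\|(\beta,\beta,\beta)\,s(x)\|=\sqrt3\,\beta s(x).\tag{4}
$$

Put $b=\max_{\mathcal X}\rho^\ddagger$.

**Lemma 1.** *Under Assumption 2, with probability at least $(1+\gamma)/2$,*

$$
\|e(x)\|\le\beta s(x)\le b/\sqrt3\qquad\text{for all }x\in\mathcal X.
$$

*Moreover, $b$ has a positive lower bound that does not depend on the data.*

*Proof.* For $N=0$ both claims follow from $s(x)^2=k(x,x)$ and $\|\rho(x)\|\le\|\rho\|_k\,s(x)$. Let $N\ge1$, so that $L\ge\ln2>1/2$.

Define $\Phi:H\to\mathbb R^N$ by $\Phi f=(f(x_i)/\sigma)_i$, and set

$$
W=\Phi\Phi^*=\sigma^{-2}G,\qquad C=(I+\Phi^*\Phi)^{-1},\qquad z_j=(\nu_{ij}/\sigma)_{i=1}^N,\qquad \phi_x=k(x,\cdot).
$$

Since $C\Phi^*=\Phi^*(I+W)^{-1}$ and $C\Phi^*\Phi=I-C$, formulas (3) give

$$
e_j(x)=\langle\phi_x,\,C(\rho_j-\Phi^*z_j)\rangle,\qquad s(x)^2=\langle\phi_x,C\phi_x\rangle.
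$$

Apply Cauchy–Schwarz to the form $\langle\cdot,C\,\cdot\rangle$ and use $0\preceq C\preceq I$. For every $x\in\mathcal X$,

$$
\|e(x)\|^2\le s(x)^2\big(2\|\rho\|_k^2+2Z\big),\qquad Z=\sum_{j=1}^3z_j^TW(I+W)^{-1}z_j.\tag{5}
$$

Adding a point cannot decrease $\det(I+W)$, so the eigenvalues $\lambda_i$ of $W$ satisfy

$$
\sum_i\frac{\lambda_i}{1+\lambda_i}\le\sum_i\ln(1+\lambda_i)\le2\Gamma.\tag{6}
$$

Condition on the inputs and diagonalize $W$. Then $Z=\sum_{i,j}\frac{\lambda_i}{1+\lambda_i}\zeta_{ij}^2$ for $3N$ standard normal variables $\zeta_{ij}$. Each $\zeta_{ij}^2$ exceeds $6L$ with probability at most $\exp(-3L)$. By (6) and a union bound,

$$
P\{Z>36\,\Gamma L\}\le\frac{3N}{(N+1)^3}(1-\gamma^{1/3})^3\le\frac{1-\gamma}2.\tag{7}
$$

Since $36L\le150L^3$, the first claim follows from (5).

Finally, (6) gives $C\succeq\exp(-2\Gamma)I$. Hence $b^2\ge3\beta^2\exp(-2\Gamma)\max_{\mathcal X}k(x,x)>0$. $\square$

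### B. The ultimate bound

Fix confidence levels $\gamma_\omega,\gamma_v\in(0,1)$. The value $1$, also allowed in [1], makes the bound below infinite and leaves nothing to prove. The constants in the statement of [1, Theorem 2] are

$$
c_\omega=b_\omega,\qquad c_v=\frac{b_v^2}{2\alpha_v},\qquad \alpha=\min\{\alpha_\omega,\alpha_v\},\qquad \varepsilon_0=\frac{c_\omega+c_v}{\alpha},
$$

$$
M=\max\Big\{\|\delta q\|^2+\tfrac12\|\delta p\|^2\ :\ |\delta q_0|\,\|\delta q\|^2+\|\delta p\|^2\le\varepsilon_0\Big\}.\tag{8}
$$

**Theorem 1** ([1, Theorem 2]). *Consider the closed loop of Section II under Assumptions 1–3. There is a deterministic time $T$ such that*

$$
P\Big\{\|\delta q(t)\|^2+\tfrac12\|\delta p(t)\|^2\le M\ \text{ for all }t\ge T\Big\}\ge\min\{\gamma_\omega,\gamma_v\}.
$$

*Proof.* A pose with $\delta q_0=0$ and $\|\delta p\|^2=\varepsilon_0$ is admissible in (8), so $M\ge1+\varepsilon_0/2$. Since $\|\delta q\|\le1$ always holds, it suffices to show that $\|\delta p(t)\|^2\le\varepsilon_0$ for $t\ge T$.

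Work on the event of Lemma 1 for the channel $v$, which has probability at least $\gamma_v$. By (2) and Young's inequality, for almost every $t\ge T_{\rm end}$,

$$
\frac{d}{dt}\|\delta p\|^2\le-\alpha_v\|\delta p\|^2+\frac{\|e_v\|^2}{\alpha_v}\le-\alpha_v\|\delta p\|^2+\frac23c_v.\tag{9}
$$

With $R=\max_{\mathcal X_v}\|\delta p\|$, integration gives

$$
\|\delta p(t)\|^2\le R^2\exp\big(-\alpha_v(t-T_{\rm end})\big)+\frac{2c_v}{3\alpha_v}.\tag{10}
$$

By Lemma 1, $c_v$ has a deterministic positive lower bound. The first term is therefore at most $c_v/(3\alpha_v)$ after a deterministic time $T$. From then on, $\|\delta p(t)\|^2\le c_v/\alpha_v\le\varepsilon_0$. $\square$

*Remark 2.* The proof in [1] replaces $\alpha$ by $\alpha/2$, and so arrives at (8) with $2\varepsilon_0$. Theorem 1 has the smaller constant of the statement. This uses the factor $\sqrt3$ in (4), where each of the three entries contains the full norm $\|\rho\|_k$, as printed in [1].

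If the $j$th entry were instead to contain only $\|\rho_j\|_H$, one would still have $\rho^\ddagger\ge\beta s$. The last term of (10) would become $2c_v/\alpha_v$, and the transient would eventually fall below $2c_\omega/\alpha$. For that variant, the same proof gives the constant $2\varepsilon_0$ of the proof in [1].

*Remark 3.* Assumption 3 is needed only on the event used above, where it can be verified as follows. Suppose that $\mathcal X_v$ contains every pose with $\|\delta p\|\le r$, where $r^2$ exceeds both $\|\delta p(T_{\rm end})\|^2$ and $2c_v/(3\alpha_v)$. Then (9) prevents $\|\delta p\|$ from reaching $r$.

### C. A complementary attitude bound

The proof of the theorem is complete. It shows that $M\ge1$, so the bound of [1] excludes no attitude. One more scalar inequality gives an attitude bound that shrinks with the model uncertainty.

**Proposition 1.** *In the setting of Theorem 1, suppose also that $\overline{\delta q}(t)\in\mathcal X_\omega$ for $t\ge T_{\rm end}$. There is a deterministic time $T'$ such that, with probability at least $\min\{\gamma_\omega,\gamma_v\}$, for all $t\ge T'$,*

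$$
\|\delta q(t)\|\le c_\omega/\alpha_\omega,\qquad\|\delta p(t)\|^2\le c_v/\alpha_v.
$$

*In particular, $\|\delta q(t)\|^2+\|\delta p(t)\|^2\le\varepsilon_0$.*

*Proof.* The events of Lemma 1 for the two channels hold together with probability at least $(\gamma_\omega+\gamma_v)/2$. Work on their intersection. The position bound was proved above.

Differentiating $\bar q_d^*\circ\bar q$ and using (1) gives

$$
\dot{\delta q}_0=\tfrac12\,\delta q^T\big(\operatorname{sgn}(\delta q_0)K_\omega\delta q-e_\omega\big).
$$

The derivatives of $\delta q_0$ and $|\delta q_0|$ both vanish almost everywhere on $\{\delta q_0=0\}$. Hence, for almost every $t\ge T_{\rm end}$,

$$
\frac{d}{dt}|\delta q_0|=\operatorname{sgn}(\delta q_0)\,\dot{\delta q}_0\ge\tfrac12\|\delta q\|\big(\alpha_\omega\|\delta q\|-c_\omega/\sqrt3\big).
$$

The right side is at least $c_\omega^2/(5\alpha_\omega)$ whenever $\|\delta q\|\ge c_\omega/\alpha_\omega$. Since $|\delta q_0|\le1$ and $\|\delta q\|^2=1-\delta q_0^2$, the bound $\|\delta q\|\le c_\omega/\alpha_\omega$ is reached within time $5\alpha_\omega/c_\omega^2$ and persists. Lemma 1 bounds this time deterministically. The last claim follows from $\|\delta q\|^2\le\|\delta q\|$. $\square$

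## IV. Conclusions

Under Assumptions 1–3, the ultimate bound of [1] follows from one admissible point in (8), one linear differential inequality and an elementary GP estimate. The analysis concerns exact GP posteriors with fixed kernels. It does not cover persistent actuation noise, or the sparse approximations and online hyperparameter fitting used in the simulations of [1].

## Appendix: Inputs that depend on earlier noise

When data are gathered in closed loop, later inputs may depend on earlier noise. All the results remain valid if the independence in Assumption 2 is replaced by a weaker condition: given $x_1,\dots,x_i$ and $\nu_1,\dots,\nu_{i-1}$, the noise $\nu_i$ has law $\mathcal N(0,\sigma^2I_3)$.

Independence was used only to obtain $P\{Z>36\Gamma L\}\le(1-\gamma)/2$. We recover this by the method of mixtures [7], [4], with a scaled covariance as in [8].

Gram–Schmidt applied to $\phi_{x_1}/\sigma,\dots,\phi_{x_N}/\sigma$ gives $W=FF^T$, where $F$ is lower triangular and its $i$th row depends only on $x_1,\dots,x_i$. For fixed $u_1,u_2,u_3\in\mathbb R^N$, integrating out $\nu_N,\dots,\nu_1$ in turn gives

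$$
\mathbb E\exp\sum_j\Big(z_j^TFu_j-\tfrac12\|Fu_j\|^2\Big)=1.
$$

Average over independent $u_j\sim\mathcal N(0,\theta I)$, with $\theta=1+1/(2\Gamma)$. Evaluating the Gaussian integrals yields

$$
\mathbb E\Big[\det(I+\theta W)^{-3/2}\exp\Big(\frac\theta2\sum_jz_j^TW(I+\theta W)^{-1}z_j\Big)\Big]=1.
$$

By (6), $1+\theta\lambda_i\le2(1+\lambda_i)$. Bernoulli's inequality and (6) also give $\det(I+\theta W)\le\exp(2\theta\Gamma)$. Therefore $\mathbb E\exp(\theta Z/4-3\theta\Gamma)\le1$, and Markov's inequality gives

$$
P\{Z>12\Gamma+8\Gamma L\}\le\exp(-2\theta\Gamma L)\le\exp(-L)\le\frac{1-\gamma}2.
$$

Since $L>1/2$, we have $12+8L\le36L$, as required. $\square$
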